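# The Price of Privatizing First: Near-Tight Limits on Restoring Sign Descent after Rotation-Equivariant DP

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-AdamBC post-processes privatized gradients so that Adam again takes unit steps on coordinates whose gradient is small but consistent. We determine how far this approach can go in the worst case. We allow any private mechanism that commutes with rotations, followed by any post-processing. For per-example gradients in the unit ball of $\mathbb R^d$, recovering the sign of a noiseless coordinate of size $\alpha\lesssim d^{-1/2}$ requires

$$n\gtrsim \min\big\{\sqrt{\log(1/\delta)}/\alpha,\ d\log(1/\delta)\big\}/\epsilon$$

examples under $(\epsilon,\delta)$-DP, for $\epsilon\le1$ and $e^{-d/20}\le\delta\lesssim n^{-2}$. One step of DP-SGD attains the first term. The second term becomes $d^{3/2}/\sqrt\rho$ under $\rho$-zCDP ($\rho\le1$) and $d^2/\epsilon$ under pure DP. A single mechanism attains all three second terms within a factor $O(\log(1/\alpha))$. Using the coordinates before privatizing requires only $O(\sqrt d)$ examples, or $O(d)$ under pure DP, at fixed privacy parameters.

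## 1 Introduction

Private training usually has two stages. A mechanism releases gradient information under Differential Privacy (DP), and an optimizer post-processes the release. Tang, Shpilevskiy and Lécuyer (2024) observed that Adam loses its sign descent behavior in this pipeline, because the noise variance $\Phi$ swamps its second moment estimate. Their DP-AdamBC subtracts $\Phi$. They prove that, for stationary gradients, the corrected update consistently estimates Adam's update (their Proposition 2). In particular, a low-variance coordinate far below the noise level receives an update near $\pm1$ in the limit.

This limit takes unboundedly many steps, and so an unbounded privacy budget. At a fixed budget one might hope to do better with another estimator, correlated noise, a separate release of second moments, or a privately learned full-matrix preconditioner.

We show that these options share an obstacle. Adam's update depends on the coordinate axes, while the privacy stage treats all directions alike. We make three contributions.

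1. We give a lower bound for all rotation-equivariant private mechanisms (§3.1). It holds even if the optimizer knows the population second moments exactly, and it also bounds the test loss on a linear problem.
2. We find the worst-case number of examples that such pipelines need to recover small gradient signs, under three privacy definitions and up to one logarithm (§3.2). Below a threshold, adding isotropic noise to the mean gradient is optimal up to constants.
3. We give an equivariant mechanism that nearly attains each threshold, and show that a coordinate-wise vote needs polynomially fewer examples (§4).

Proofs are in Appendices A–D.

## 2 Sign Descent and Basis-Oblivious Mechanisms

We use the loss $f(\theta,x)=\langle\theta,x\rangle$ on a dataset $X=(x_1,\dots,x_n)$ in the unit ball of $\mathbb R^d$. The gradient of example $j$ is $x_j$ at every iterate. Thus the stationarity assumption of Tang et al. holds, and clipping at norm 1 has no effect. Let

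$$\mu_i=\frac1n\sum_jx_{ji},\qquad v_i=\frac1n\sum_jx_{ji}^2 .$$

Call coordinate $i$ **$\alpha$-clear** if $|\mu_i|\ge\alpha$ and $\mu_i^2\ge\frac34v_i$. Let $g$ be the average over a uniform minibatch of fixed size. On a clear coordinate, Adam's target update $\mathbb E[g_i]/\sqrt{\mathbb E[g_i^2]}$ has the sign of $\mu_i$ and magnitude at least $\sqrt3/2$. If all examples have the same nonzero value in that coordinate, the update is exactly $\pm1$.

A method **resolves level $\alpha$** if, for every $X$ and each $\alpha$-clear $i$, it outputs the sign of $\mu_i$ with probability at least $3/4$.

**Definition.** A mechanism $M$ is **basis-oblivious** if, for each orthogonal $U$, there is a data-independent randomized map $\varphi_U$ such that $M(UX)$ and $\varphi_U(M(X))$ have the same law for all $X$. An **oblivious method** is a private basis-oblivious mechanism followed by arbitrary post-processing.

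Outputs lie in a standard Borel space. The post-processing need not have any symmetry. On our loss, oblivious methods include:

- DP-SGD, DP-Adam, DP-AdamBC, and any other optimizer fed by $\ell_2$-clipped gradients with isotropic noise. Batch schedules and noise correlations across steps may be chosen arbitrarily in advance.
- Joint Moment Estimation (Kalinin, Upadhyay and Lampert 2025). Its noisy squared gradients are the diagonal of noisy outer products, which those authors show have the same sensitivity.
- Methods that learn a full-matrix preconditioner or a subspace from earlier releases, by rotation-equivariant operations, and apply it before clipping.

Neighboring datasets differ by replacing one record. Two laws are **$(\kappa,\nu)$-close** if $P(A)\le e^\kappa P'(A)+\nu$ for all events $A$, and vice versa. A mechanism is **$(t,\kappa,\nu)$-private** if its outputs are $(\kappa,\nu)$-close whenever the inputs differ in at most $t$ records. We write TV for total variation distance and $c,C$ for positive absolute constants.

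## 3 Sign Descent under Oblivious Privacy

### 3.1 Noisy coordinates hide the signs of noiseless ones

Fix $1\le m\le d/2$, a level $\alpha>0$ with $m\alpha^2\le1/2$, and signs $s\in\{\pm1\}^m$. Let $\mathcal D_s$ be the law of

$$x=(\alpha s,\ \xi),\qquad \xi\text{ uniform on the sphere of radius }1/\sqrt2\text{ in }\mathbb R^{d-m}.$$

The dataset $X_s$ consists of $k=\lceil n/t\rceil$ independent draws from $\mathcal D_s$, each repeated $t$ times, with the last group truncated. For $t=1$ it is an i.i.d. sample. Adam's update on the first $m$ coordinates is $s$, and one example reveals it. The coordinate-wise population second moments do not depend on $s$.

**Theorem 1.** *Let $M$ be basis-oblivious and $(t,\kappa,\nu)$-private, with $1\le\kappa\le d/40$ and $k\le d/40$. If $s$ and $s'$ differ in one entry, then*

$$\mathrm{TV}\big(M(X_s),M(X_{s'})\big)\le\Psi:=k\big(324\,\alpha\sqrt\kappa+\nu\big)+2e^{-d/64}.$$

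Privacy alone gives no continuity in the data: a private mechanism may read the sign of an arbitrarily small entry. Equivariance alone gives none either, since $M(X)=X$ is basis-oblivious. Appendix A shows that the two together force continuity after averaging over unseen directions. Appendix B then flips the sign one group at a time, keeping every inner product between records fixed.

For optimization, let $F_s(\theta)=\mathbb E_{x\sim\mathcal D_s}\langle\theta,x\rangle$ be the test loss on $[-1,1]^d$. It has $F_s(0)=0$ and minimum $-\alpha m$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $s$ be uniform. Any update $\hat\Delta$ and parameters $\hat\theta\in[-1,1]^d$ computed from $M(X_s)$ and the coordinate-wise population second moments satisfy*

$$\mathbb E|\hat\Delta_i-s_i|\ge1-\Psi\quad(i\le m),\qquad \mathbb E F_s(\hat\theta)\ge-\Psi\,\alpha m .$$

For example, take i.i.d. data, $(1,\delta)$-DP, $m=\lfloor d/2\rfloor$ and $\alpha=d^{-2}$. With $n\le d/40$, every oblivious method achieves at most an $O(1/d+n\delta)$ fraction of the possible decrease in test loss. The vote in §4 achieves half of it with $O(\sqrt{d\log(1/\delta)})$ examples.

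### 3.2 Isotropic noise is optimal below a threshold

Let $\ell=\log(1/\delta)$. Define a noise scale $S$ and a threshold $T$ for each privacy definition.

| Privacy | $S$ | $T$ | $S\sqrt d$ |
|---|---|---|---|
| $(\epsilon,\delta)$-DP | $\sqrt\ell/\epsilon$ | $d\ell/\epsilon$ | $\sqrt{d\ell}/\epsilon$ |
| $\rho$-zCDP | $1/\sqrt\rho$ | $d^{3/2}/\sqrt\rho$ | $\sqrt{d/\rho}$ |
| $\epsilon$-DP | $\sqrt d/\epsilon$ | $d^2/\epsilon$ | $d/\epsilon$ |

**Theorem 2.** *Let $d\ge C$, $0<\alpha\le1/(400\sqrt d)$ and $0<\epsilon,\rho\le1$. For approximate DP, assume $e^{-d/20}\le\delta\le(20n)^{-2}$. In each row:*

*(a) Every oblivious method that resolves level $\alpha$ has $n\ge c\min\{S/\alpha,\ T\}$.*

*(b) Some oblivious method resolves level $\alpha$ if $n\ge C\min\{S/\alpha,\ T\log(1/\alpha)\}$.*

*(c) Some private method resolves level $\alpha$ if $n\ge CS\sqrt d$.*

In the first two rows, $S/\alpha$ is attained by one full-batch step of DP-SGD, DP-Adam or DP-AdamBC, whose updates have the same signs. So while $n<cT$, no oblivious method improves on their worst-case resolution by more than a constant factor, within the stated range of $\alpha$.

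For small $\alpha$, obliviousness multiplies the required sample size by $\Omega(\sqrt{d\ell})$ under approximate DP, and by $\Omega(d)$ under the other two definitions.

**Remark.** Suppose $M$ is oblivious only to rotations of some set of $d'$ coordinates. Setting the other coordinates to zero gives the same lower bounds with $d'$ in place of $d$. This covers per-layer clipping, with $d'$ the size of a layer.

## 4 Recovering Signs below the Noise Level

**An oblivious mechanism.** Algorithm 1 fits a scatter matrix that down-weights high-leverage examples. It releases one random direction drawn from that matrix.

> **Algorithm 1: Scatter sampling**
>
> 1. Set $p=d+1$, $\lambda=n\alpha^2/10$, $h=400p/n$ and $\gamma=1/\log(e/\alpha^2)$. Let $w(z)=\min\{1,(h/z)^{1-\gamma}\}$.
> 2. Let $a_j=(1,x_j)\in\mathbb R^p$, with coordinates numbered $0,\dots,d$.
> 3. Let $Q(X)$ be the limit, starting from $\lambda I$, of the iteration
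> $$Q\leftarrow\lambda I+\sum_jw(a_j^\top Q^{-1}a_j)\,a_ja_j^\top .$$
> 4. Draw $Z\sim\mathcal N(0,Q(X))$ and release $Y=Z/\|Z\|$.
> 5. Post-process: output $\mathrm{sign}(Y_0Y_i)$ for each $i$.

**Proposition 1.** *Under the assumptions of Theorem 2, the release in Algorithm 1 is basis-oblivious and the output resolves level $\alpha$. In each row, the release is private when $n\ge CT\log(1/\alpha)$.*

**A mechanism that uses the basis.** Replace each $x_j$ by $\mathrm{sign}(x_j)/\sqrt d$, and release the mean with isotropic noise. This is a private form of the familiar majority vote (Bernstein et al. 2018). It gives Theorem 2(c).

## 5 Discussion

**Comparisons to previous work.** Kalinin et al. (2025) compute the error of particular second moment estimators, including that of DP-AdamBC. Ganesh, McMahan and Thakurta (2025) show that unbiased second moment estimates are often negative in high dimension, and argue for scaling coordinates before privatizing. Theorem 2 supports acting on coordinates first, with a lower bound against every equivariant mechanism and every correction.

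The closest lower bound is due to Gaucher et al. (2026). For Gaussians supported on an unknown $r$-dimensional affine subspace, they prove Euclidean error $\Omega(\sqrt{dr}/n)$ under approximate DP when $n\log n\lesssim r$. They also rule out finite Mahalanobis error for $n\le d-2$, except with probability $n\delta$. Like us, they use the fact that unseen directions are uniformly distributed. Their estimator never learns the covariance, so those bounds leave open whether a release can be decoded once the basis and variances are revealed. Theorem 1 rules this out even for one bit. With repeated records, it also gives the dependence on the privacy parameters and reaches sample sizes well above $d$.

Private spectral covariance estimation needs about $d^{3/2}$ samples (Kamath, Mouzakis and Singhal 2022; Narayanan 2023). This blocks only one route to the signs. Under approximate DP, Algorithm 1 succeeds with nearly linear dependence on $d$.

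Ng (2004) proved that rotation-invariant learners can be sample-inefficient without privacy. There the whole learner is invariant. Here only the release is, and without privacy the restriction would cost nothing.

**Sources of the techniques.** Combining hypercontractivity with the spectrum of the spherical Radon transform is an idea of Klartag and Regev (2011). Lemma 1 adapts it to the derivative in latitude. Repeating records to exploit group privacy follows Hardt and Talwar (2010) and Steinke and Ullman (2016).

Algorithm 1 draws on scatter M-estimators (Maronna 1976), Lewis weights (Cohen and Peng 2015), privacy from Gaussian sampling (Blocki et al. 2012), and stable covariance estimators (Brown, Hopkins and Smith 2023; Kuditipudi, Duchi and Haque 2023).

## A Smoothing on the Sphere

Give the unit sphere $\mathbb S^{D-1}$ its uniform probability measure. Write $f=\sum_jf_j$ for the expansion in spherical harmonics. Let $A_uf(q)$ be the average of $f$ over the latitude $\{\omega:\langle\omega,q\rangle=u\}$. We use two classical facts.

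- **Funk–Hecke and Laplace formulas** (Atkinson and Han 2012, Ch. 2). For $D\ge3$, we have $A_uf_j=\pi_j(u)f_j$, where $\pi_j(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,\zeta)^j$. Here $\zeta\in(-1,1)$ has density proportional to $(1-\zeta^2)^{(D-4)/2}$.
- **Hypercontractivity** (Beckner 1992). For $0<r\le1$, we have $\|\sum_jr^jf_j\|_2\le\|f\|_{1+r^2}$.

**Lemma 1.** *Let $1\le\kappa\le D/16$, $0\le f\le e^\kappa$ and $\int f\le1$. For $|u|,|u'|\le1/(2\sqrt\kappa)$,*

$$\|(A_u-A_{u'})f\|_2\le54\sqrt\kappa\,|u-u'|.$$

*Proof.* Since $\int f^{1+r^2}\le e^{\kappa r^2}$, hypercontractivity gives

$$\Big(\sum_jr^{2j}\|f_j\|_2^2\Big)^{1/2}\le e^{\kappa r^2}.\tag{1}$$

Fix $|u|\le1/(2\sqrt\kappa)\le1/2$ and put $R=\sqrt{u^2+(1-u^2)\zeta^2}$. Differentiating Laplace's formula gives $|\pi_j'(u)|\le\frac2{\sqrt3}\mathbb E[jR^{j-1}]$. By Minkowski's inequality,

$$\Big(\sum_j\pi_j'(u)^2\|f_j\|_2^2\Big)^{1/2}\le\frac2{\sqrt3}\,\mathbb E\,H(R),\qquad H(R):=\Big(\sum_{j\ge1}j^2R^{2j-2}\|f_j\|_2^2\Big)^{1/2}.\tag{2}$$

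Take $r=R+(1-R)/\sqrt\kappa\le1$. Convexity gives $jR^{j-1}(r-R)\le r^j$, so (1) implies $H(R)\le\sqrt\kappa\,e^{\kappa r^2}/(1-R)$. Moreover,

$$\kappa r^2\le2\kappa R^2+2\le\tfrac52+2\kappa\zeta^2,\qquad 1-R\ge\tfrac12(1-u^2)(1-\zeta^2)\ge\tfrac38(1-\zeta^2).$$

Using $e^{\zeta^2}\le(1-\zeta^2)^{-1}$, we obtain

$$H(R)\le\tfrac83e^{5/2}\sqrt\kappa\,(1-\zeta^2)^{-2\kappa-1}.$$

Let $J(a)=\int_{-1}^1(1-x^2)^a\,dx$ and $N=(D-4)/2$. Our assumption gives $2\kappa+1\le N/2$. Also,

$$J(N)\ge\frac1{\sqrt2}\int_{-1}^1(1-x^2/2)^N\,dx\ge\frac{J(N/2)}{\sqrt2}.$$

Hence $\mathbb E(1-\zeta^2)^{-2\kappa-1}\le J(N/2)/J(N)\le\sqrt2$. The left side of (2) is therefore at most $\frac2{\sqrt3}\cdot\frac83e^{5/2}\sqrt{2\kappa}<54\sqrt\kappa$. Integrating between $u$ and $u'$ proves the lemma. ∎

**Lemma 2.** *Let $(P_\omega)_{\omega\in\mathbb S^{D-1}}$ be a measurable family of pairwise $(\kappa,\nu)$-close laws. Suppose that for each orthogonal $U$ there is a randomized map $\varphi_U$ with $P_{U\omega}=\varphi_U(P_\omega)$ for all $\omega$. Let $P_{u,q}$ be the average of $P_\omega$ over $\langle\omega,q\rangle=u$. For $\kappa,u,u'$ as in Lemma 1 and every unit vector $q$,*

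$$\mathrm{TV}(P_{u,q},P_{u',q})\le27\sqrt\kappa\,|u-u'|+\nu .$$

*Proof.* We have $P_{u,Uq}=\varphi_U(P_{u,q})$. Data processing, applied to $U$ and $U^{-1}$, shows that the distance does not depend on $q$. We may thus average over uniform $q$.

Let $\bar P=\int P_\omega\,d\omega$. Then $P_\omega(A)\le e^\kappa\bar P(A)+\nu$ for all $A$. Take a jointly measurable density of the absolutely continuous part of $P_\omega$ with respect to $\bar P$. Let $f^y(\omega)$ be its value at output $y$, truncated at $e^\kappa$.

The remainder $P_\omega(dy)-f^y(\omega)\bar P(dy)$ is a nonnegative measure. Its mass is $\sup_A(P_\omega(A)-e^\kappa\bar P(A))\le\nu$. Averaging the remainder over $\omega$ shows that $\int f^y\le1$ for $\bar P$-almost every $y$. Consequently,

$$\mathbb E_q\,\mathrm{TV}(P_{u,q},P_{u',q})\le\nu+\frac12\int\|(A_u-A_{u'})f^y\|_1\,\bar P(dy).$$

Bound the $L^1$ norm by the $L^2$ norm and apply Lemma 1. ∎

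## B Proof of Theorem 1 and Corollary 1

We may assume $324k\alpha\sqrt\kappa<1$, since otherwise the bound is trivial. Let $s,s'$ differ in entry $i$, and put $K=d-m\ge d/2$. Let $E$ be the span of the axis $e_i$ and the last $K$ axes. The record of group $b$ is $x_0+z_b$, where $x_0\perp E$ is the same for $s$ and $s'$, and $z_b=\pm\alpha e_i+\xi_b\in E$.

**Step 1: fix the Gram matrix.** For a $K\times k$ standard Gaussian matrix, all singular values lie within $\sqrt k+x$ of $\sqrt K$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001). We have $k\le K/16$. Taking $x=\sqrt K/4$, the singular values, and hence the column norms, lie in $[\sqrt K/2,3\sqrt K/2]$.

The $\xi_b$ are such columns rescaled to length $1/\sqrt2$. So their Gram matrix $\Gamma$ satisfies $\Gamma\succeq I/18\succeq I/25$, except with probability $2e^{-d/64}$. Condition on such a $\Gamma$. Under both signs, the $z_b$ have Gram matrix

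$$G=\Gamma+\alpha^2\mathbf 1\mathbf 1^\top\succeq I/25 .$$

**Step 2: define hybrids with the same Gram matrix.** For $y\in\{\pm\alpha\}^k$,

$$\|y\|\le k\alpha\le\frac1{324\sqrt\kappa},\tag{3}$$

so $G-yy^\top$ is positive definite. Choose $w_1,\dots,w_k\in\mathbb R^K$ with that Gram matrix. Let $\mathcal H_y$ be the law of

$$z_b=y_be_i+Uw_b\quad(b=1,\dots,k),\qquad U\text{ Haar distributed on }O(K).$$

Tuples with equal Gram matrices differ by an orthogonal map, so $\mathcal H_y$ does not depend on the choice of the $w_b$. Every hybrid has Gram matrix $G$, so all records remain in the unit ball. By rotation invariance of the $\xi_b$, the two conditional data laws are $\mathcal H_{\alpha\mathbf 1}$ and $\mathcal H_{-\alpha\mathbf 1}$.

It remains to show that changing one entry of $y$ moves the output law by at most $324\alpha\sqrt\kappa+\nu$.

**Step 3: reduce one change to a change of latitude.** Let $y,y'$ differ only at $b$. The tuple $z_{-b}$ has the same law under both hybrids, because its $e_i$-components and the Gram matrix of its remaining components agree. Condition on $z_{-b}$.

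Let $L$ be its span, and let $W$ be the orthogonal complement of $L$ in $E$. Then

$$D:=\dim W=K+2-k\ge19d/40\ge16\kappa .$$

Write $z_b=z_L+r\omega$, with $z_L\in L$ and $\omega$ a unit vector in $W$. Both $z_L$ and $r$ are determined by $G$ and $z_{-b}$, so they agree under the two hybrids. The vector $r\omega$ is a combination of $z_1,\dots,z_k$ with coefficient 1 on $z_b$. Hence $r^2\ge\lambda_{\min}(G)\ge1/25$.

Decompose $e_i=e_L+e_W$ in the same way. Writing $G_{-b}$ for the Gram matrix of $z_{-b}$,

$$\|e_L\|^2=y_{-b}^\top G_{-b}^{-1}y_{-b}\le25\|y\|^2 .$$

By (3), $\|e_W\|\ge5/6$. Put $q=e_W/\|e_W\|$. The constraint $\langle z_b,e_i\rangle=y_b$ becomes

$$\langle\omega,q\rangle=u:=\frac{y_b-\langle z_L,e_L\rangle}{r\|e_W\|}.$$

Orthogonal maps of $W\cap q^\perp$, extended by the identity, fix $e_i$ and $z_{-b}$. By Haar invariance they preserve the conditional law of $z_b$. Thus $\omega$ is uniform on latitude $u$. Under $\mathcal H_{y'}$ it is uniform on the latitude $u'$ defined with $y'_b$.

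Since $\|z_L\|\le1$ and $r\|e_W\|\ge1/6$,

$$|u|,|u'|\le36\|y\|\le\frac1{2\sqrt\kappa},\qquad|u-u'|\le12\alpha .$$

**Step 4: apply Lemma 2.** For any unit $\omega\in W$, let $P_\omega$ be the output law when group $b$ has record $x_0+z_L+r\omega$. These are valid datasets that differ in at most $t$ records, so the laws are pairwise $(\kappa,\nu)$-close.

An orthogonal map of $W$, extended by the identity, fixes $x_0+z_L$ and all other groups. Basis-obliviousness therefore supplies the maps required in Lemma 2. The conditional distance is at most $27\sqrt\kappa\cdot12\alpha+\nu$.

Average over $z_{-b}$, sum over the $k$ changes, and add the failure probability from Step 1. This proves Theorem 1. ∎

**Proof of Corollary 1.** The population second moments are constants independent of $s$. Condition on $s_{-i}$, and let $P_\pm$ be the laws of $(\hat\Delta,\hat\theta)$ given $s_i=\pm1$. Their distance is at most $\Psi$.

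Since $|x-1|+|x+1|\ge2$, we have $\mathbb E|\hat\Delta_i-s_i|\ge\int\min(dP_+,dP_-)\ge1-\Psi$. Since $|\hat\theta_i|\le1$, we have $\mathbb E[s_i\hat\theta_i]=\frac12(\mathbb E_+\hat\theta_i-\mathbb E_-\hat\theta_i)\ge-\Psi$. Finally, $F_s(\theta)=\alpha\sum_{i\le m}s_i\theta_i$. ∎

## C Proof of Proposition 1

**Existence and symmetry.** The update in step 3 is continuous and monotone in the positive semidefinite order, because $w$ is nonincreasing. Its iterates increase from $\lambda I$ and are bounded by $\lambda I+\sum_ja_ja_j^\top$. They therefore converge to a fixed point.

Rotating the data by $U$ conjugates every iterate by $1\oplus U$, so the release is basis-oblivious.

Put $\psi(z)=zw(z)=\min\{z,h^{1-\gamma}z^\gamma\}$. Multiplying the fixed point equation by $Q^{-1}$ and taking traces gives

$$p=\lambda\operatorname{tr}Q^{-1}+\sum_j\psi(a_j^\top Q^{-1}a_j).\tag{4}$$

**Accuracy.** A record with weight below 1 contributes at least $h$ to (4). So there are at most $p/h=n/400$ such records. Let $i$ be $\alpha$-clear, and by symmetry assume $\mu_i>0$. By Cauchy–Schwarz,

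$$Q_{0i}\ge n\mu_i-\sqrt{n/400}\sqrt{nv_i}\ge0.81\,n\sqrt{v_i}.$$

Also $Q_{00}\le1.1n$, and $Q_{ii}\le1.1nv_i$ because $v_i\ge\alpha^2$. The correlation of $Z_0$ and $Z_i$ thus exceeds $1/\sqrt2$. Centered jointly Gaussian variables with correlation $r$ agree in sign with probability $1-\arccos(r)/\pi$. Here this is at least $3/4$.

**Stability.** Let $Q_1=Q(X)$. Let $Q_0$ be the limit after deleting one record, say the last, with $\lambda,h,\gamma$ unchanged. Induction on the iterates gives $Q_0\preceq Q_1$. We claim that

$$\operatorname{tr}(I-Q_1^{-1}Q_0)\le\tau:=\frac{eh}{\gamma}=\frac{400e\,p\log(e/\alpha^2)}n.\tag{5}$$

Let $z_j=a_j^\top Q_0^{-1}a_j$ and $z_j'=a_j^\top Q_1^{-1}a_j\le z_j$. The function $\psi$ is concave, and its left derivative at $z$ is at least $\gamma w(z)$. Hence $\psi(z_j)-\psi(z_j')\ge\gamma w(z_j)(z_j-z_j')$. Subtracting the two instances of (4) and using $\gamma\le1$ gives

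$$\begin{aligned}\psi(z_n')&=\lambda\operatorname{tr}(Q_0^{-1}-Q_1^{-1})+\sum_{j<n}\big(\psi(z_j)-\psi(z_j')\big)\\&\ge\gamma\operatorname{tr}\Big[(Q_0^{-1}-Q_1^{-1})\Big(\lambda I+\sum_{j<n}w(z_j)a_ja_j^\top\Big)\Big]\\&=\gamma\operatorname{tr}(I-Q_1^{-1}Q_0).\end{aligned}$$

Finally, $z_n'/h\le2/(\lambda h)\le\alpha^{-2}$. So $\psi(z_n')\le h\alpha^{-2\gamma}\le eh$, which proves (5).

**Privacy analysis.** Assume $\tau\le1/4$. Let $Q_1,Q_2$ come from neighboring datasets, and $Q_0$ from their common records. By (5), for $b=1,2$,

$$Q_0\preceq Q_b\preceq2Q_0,\qquad0\le\log\det Q_b-\log\det Q_0\le2\tau .$$

Thus $E_b=Q_1^{1/2}(Q_0^{-1}-Q_b^{-1})Q_1^{1/2}$ is positive semidefinite with trace at most $2\tau$.

The direction of $\mathcal N(0,Q)$ has density $(\det Q)^{-1/2}(y^\top Q^{-1}y)^{-p/2}$ on the sphere. Under $Q_1$, write $Y=Q_1^{1/2}\omega/\|Q_1^{1/2}\omega\|$ with $\omega$ uniform. The privacy loss is

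$$\mathcal L=\frac12\log\frac{\det Q_2}{\det Q_1}+\frac p2\log\big(1+\omega^\top(E_1-E_2)\omega\big).$$

Since $|\log(1+x)|\le2|x|$ for $x\ge-1/2$,

$$|\mathcal L|\le4\tau(1+V),\qquad V:=p\,\omega^\top\frac{E_1+E_2}{4\tau}\,\omega\in[0,p].$$

The matrix in $V$ has trace at most 1. If $\omega$ is the direction of a standard Gaussian vector $g$, then $p\omega_1^2=\mathbb E[g_1^2\mid\omega]$. Two applications of Jensen's inequality give

$$\mathbb Ee^{V/4}\le\mathbb Ee^{p\omega_1^2/4}\le\mathbb Ee^{g_1^2/4}=\sqrt2 .$$

The three guarantees follow.

- *Pure DP.* We have $|\mathcal L|\le8p\tau$, so $\tau\le\epsilon/(8p)$ suffices.
- *Approximate DP.* If $\tau\le\epsilon/(28\ell)$, then $\Pr[\mathcal L>\epsilon]\le\sqrt2e^{-(7\ell-1)/4}\le\delta$, using $\ell\ge1$.
- *zCDP.* Put $\sigma^2=64\tau^2(1+p)$. Then $\mathcal L^2/\sigma^2\le(1+V)/4$, so $\mathbb Ee^{\mathcal L^2/\sigma^2}\le2$. This sub-Gaussian bound implies $\mathbb Ee^{x(\mathcal L-\mathbb E\mathcal L)}\le e^{C\sigma^2x^2}$ for all real $x$ (Vershynin 2018, §§2.5–2.6). Taking $x=-1$ and using $\mathbb Ee^{-\mathcal L}=1$ gives $\mathbb E\mathcal L\le C\sigma^2$. Hence $\mathbb Ee^{x\mathcal L}\le e^{C\sigma^2x(x+1)}$ for all $x>0$, which is $C\sigma^2$-zCDP. So $\tau\le c\sqrt{\rho/d}$ suffices.

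In each row it is enough that $\tau\le cd/T$, which also ensures $\tau\le1/4$. By (5), this holds when $n\ge CT\log(1/\alpha)$. ∎

## D Proof of Theorem 2

**Part (a).** For groups of $j$ records, $(\epsilon,\delta)$-DP gives $(j\epsilon,je^{j\epsilon}\delta)$-closeness. Likewise, $\rho$-zCDP gives $(j^2\rho+2j\sqrt{\rho\log(1/\nu)},\nu)$-closeness for every $\nu\in(0,1)$ (Bun and Steinke 2016). For large $d$, the mechanism is therefore $(t,\kappa,\nu)$-private with these parameters:

| Privacy | $t$ | $\kappa$ | $\nu$ |
|---|---|---|---|
| $(\epsilon,\delta)$-DP | $\lfloor\ell/(2\epsilon)\rfloor$ | $\ell/2$ | $\min(t,n)\sqrt\delta$ |
| $\rho$-zCDP | $\lfloor\sqrt{d/\rho}/10\rfloor$ | $d/40$ | $1/d$ |
| $\epsilon$-DP | $\lfloor d/(40\epsilon)\rfloor$ | $d/40$ | $0$ |

In every row, $1\le\kappa\le d/40$, $t/\sqrt\kappa\ge cS$ and $dt\ge cT$. Let $k=\lceil n/t\rceil$, and note that $n\ge kt/2$ whenever $k\ge2$.

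If $k>d/40$, then $n\ge dt/80\ge cT$.

Otherwise $k\nu\le1/10$. In the first row this follows from $k\min(t,n)\le2n$. Apply Theorem 1 with $m=1$. The first coordinate is $\alpha$-clear, so resolving level $\alpha$ forces $\Psi\ge1/2$. For large $d$, this gives $324k\alpha\sqrt\kappa\ge1/3$. Since $\alpha\sqrt\kappa<1/2500$, we get $k\ge2$, and hence

$$n\ge\frac{kt}2\ge\frac{t}{1944\,\alpha\sqrt\kappa}\ge\frac{cS}\alpha .$$

**Part (b).** The mean has $\ell_2$-sensitivity $2/n$. Add Gaussian noise in the first two rows, and noise with density proportional to $e^{-n\epsilon\|z\|/2}$ in the third. Each mechanism is basis-oblivious, and is private with per-coordinate standard deviation $O(S/n)$. By Chebyshev's inequality it resolves level $\alpha$ when $n\ge CS/\alpha$. Proposition 1 gives the other term.

**Part (c).** Let $i$ be clear, and let $\phi$ be the fraction of records whose $i$th entry has the sign of $\mu_i$. Cauchy–Schwarz gives $|\mu_i|\le\sqrt{\phi v_i}$, so $\phi\ge3/4$.

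The vectors $\mathrm{sign}(x_j)/\sqrt d$ lie in the unit ball. The $i$th entry of their mean has the correct sign and magnitude at least $1/(2\sqrt d)$. The noisy mean from part (b) recovers that sign with probability at least $3/4$ when $n\ge CS\sqrt d$. ∎

## E Limitations

The bounds are worst-case, and we report no experiments. They are compatible with the accuracy gains measured by Tang et al. The lower bound uses i.i.d. data when $t=1$, which covers $n\le d/40$. The longer ranges and the sharp privacy dependence in Theorem 2 use repeated records.

We require the equivariant release itself to be private, as in the standard analysis of DP-Adam. Methods that feed coordinate-dependent choices back into the privacy stage, such as diagonal scaling before clipping, are outside the lower bound.

A factor $\log(1/\alpha)$ remains between the bounds at the threshold $T$. Algorithm 1 uses an exact fixed point of a $(d+1)\times(d+1)$ matrix iteration. It serves to show near-tightness and is not intended for training large models.
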